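# Deterministic $(1-\epsilon)$-Approximation for Max-Cut in $\tilde O(\log^{11/6}n/\epsilon)$ LOCAL Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censor-Hillel, Levy and Shachnai gave randomized LOCAL algorithms that approximate Max-Cut and Max-Dicut within $1-\epsilon$, in expectation, in $O(\log n/\epsilon)$ rounds. The best known deterministic bound for this ratio is $\tilde O(\log^2 n/\epsilon)$. We obtain the ratio deterministically in $\tilde O(\log^{11/6}n/\epsilon)$ rounds, on every graph with polynomially bounded positive integer edge weights. Here $\tilde O$ hides factors polynomial in $\log\log n$ and $\log(1/\epsilon)$. The algorithms use the unbounded messages and local computation of the LOCAL model.

The main ingredient is a deterministic algorithm, with the same running time, that partitions the graph into clusters of strong diameter $O(\log n/\epsilon)$ and cuts at most an $\epsilon$ fraction of the edge weight.

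## 1 Introduction

Max-Cut asks for a bipartition of the vertices of a graph that is crossed by as much edge weight as possible. Max-Dicut is its directed version. In the distributed setting the graph is also the communication network, and each vertex must choose its side after a few rounds of communication.

Censor-Hillel, Levy and Shachnai [5] showed that $O(\log n/\epsilon)$ rounds of the LOCAL model suffice for an expected ratio of $1-\epsilon$ for both problems. Chang and Li [6] proved a matching lower bound for Max-Cut, which leaves the cost of removing the randomness as the main open issue. The deterministic algorithms of [5] have ratios $1/2$ and $1/3$. Later progress on graph decomposition [12] gives the ratio $1-\epsilon$ deterministically in $\tilde O(\log^2 n/\epsilon)$ rounds. Is the second logarithmic factor necessary? We show that it is not.

### 1.1 The Challenge

The algorithm of [5] partitions the graph into low-diameter clusters and solves each cluster optimally. The partition is its only random step.

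The fastest derandomizations of this step thin out the potential cluster centers gradually. This takes about $\log n$ steps. In each step, centers at distance up to about $\log n/\epsilon$ must coordinate, and the running time is the product of these two quantities.

### 1.2 Our Contribution

We keep the number of thinning steps, but prevent their distances from adding up. Our starting point is that on an $n$-vertex graph, a $t$-step random walk rarely travels farther than $O(\sqrt{t\log n})$. We let the centers coordinate over a sparse virtual graph whose links are drawn according to random walks. One link may span distance $R=\tilde\Theta(\log n/\epsilon)$. Yet after a few deletions, *every* path of $s\approx\log^{1/3}n$ links spans only $\tilde O(R\sqrt s)$. Algorithms on the virtual graph can therefore be simulated faster by a factor of about $\sqrt s$.

The virtual graph is itself random. We construct it deterministically by a bootstrapping argument. If all the random bits are held by a few *leaders*, they can be fixed locally, with an error that scales with the number of leaders. The resulting virtual graph lets us select fewer leaders, and we repeat.

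This gives a deterministic decomposition (Theorem 3.9) and deterministic $(1-\epsilon)$-approximations (Theorem 4.1) in $\tilde O(\log^{11/6}n/\epsilon)$ LOCAL rounds, for polynomially bounded positive integer weights. For $\epsilon\ge 1/\mathrm{polylog}\,n$, this improves the previous bound by a factor of $\log^{1/6-o(1)}n$. Table 1 compares the results.

**Table 1.** Algorithms for general graphs in the LOCAL model.

| Rounds | Guarantee | Max-Cut | Max-Dicut | Source |
|---|---|---|---|---|
| $O(\log n/\epsilon)$ | in expectation | $1-\epsilon$ | $1-\epsilon$ | [5] |
| $O(\log^3(1/\epsilon)\log n/\epsilon)$ | high probability | $1-\epsilon$ | $1-\epsilon$ | from [6] |
| $\min\{\tilde O(\Delta+\log^*n),O(\sqrt n)\}$ | deterministic | $1/2$ | $1/3$ | [5] |
| $O(\log^*n)$, fixed $\epsilon$ | deterministic | $1/2-\epsilon$ | $1/3-\epsilon$ | [13] |
| $\tilde O(\log^2n/\epsilon)$ | deterministic | $1-\epsilon$ | $1-\epsilon$ | from [12] |
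| $\tilde O(\log^{11/6}n/\epsilon)$ | deterministic | $1-\epsilon$ | $1-\epsilon$ | new |

In the third row, $\Delta$ is the maximum degree and $\tilde O$ hides powers of $\log\Delta$.

### 1.3 Background and Related Work

The standard randomized low-diameter decompositions are due to Linial and Saks [15] and to Miller, Peng and Xu [16]. Rozhoň and Ghaffari [17] gave the first deterministic construction in polylogarithmic time.

The closest result to ours is the $\tilde O(\log^2n/\epsilon)$-round decomposition of Ghaffari, Grunau, Haeupler, Ilchi and Rozhoň [12], stated in this form in [6]. It removes vertices, and applying it to the line graph gives the edge version that Max-Cut needs. Unlike ours, their construction uses small messages and efficient local computation.

Deterministic bounds below $\log^2n$ are known for maximal independent set [11] and maximal matching [3]. To our knowledge, none was known for low-diameter decomposition of general graphs, or for Max-Cut with ratio close to $1$.

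We build on several earlier ideas:

- Lemma 3.3 adapts the *universal tables* of Brandt, Latypov and Schneider [3]. A related use of lists appears in [10].
- Lemma 3.1 is a standard entropy argument for random walks (see, e.g., [2]).
- Our thinning step follows the gradual sampling of [11, 12], and uses the local rounding of [8].
- Deleting vertices by decreasing degree thresholds follows [14], and ball growing follows [1].

The new ingredients are the virtual graph whose paths spread slowly and the bootstrapping of leaders.

## 2 Preliminaries

Let $G=(V,E)$ have $n$ vertices and positive integer edge weights $w_{uv}$ of total $w(E)$. We ignore isolated vertices. Write $w(v)$ for the weighted degree of $v$, let $w(U)=\sum_{v\in U}w(v)$, and put $W=w(V)=2w(E)\ge n$. Let $\partial U$ be the weight of the edges with exactly one endpoint in $U$. Distances are hop distances in $G$, and $B(U,r)$ is the set of vertices within distance $r$ of $U$. We write $\log$ for $\log_2$.

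**Model:** We use the synchronous LOCAL model, with distinct identifiers and no bound on message size or local computation. All vertices know $\epsilon$ and a bound $N=n^{O(1)}$ on the identifiers and on $W$. They need not know $W$. We may assume that $N$ is a power of two and exceeds a sufficiently large absolute constant. Put $L=\log N$.

The lazy random walk has transition probabilities $P(u,u)=1/2$ and $P(u,v)=w_{uv}/(2w(u))$. We use three known results.

**Fact 2.1 (Varopoulos, Carne [4, 18]).** For $t\ge1$, we have $P^t(u,v)\le2\sqrt{w(v)/w(u)}\,e^{-\mathrm{dist}(u,v)^2/(2t)}$.

Hence a walk of any fixed length at most $t$ ends at distance more than $x$ from its start with probability at most $N^2e^{-x^2/(2t)}$.

**Fact 2.2 (Finner [9]).** Let $f_j$ be nonnegative functions of independent random variables, and let $\alpha_j\in(0,1]$. Suppose that for each variable, the exponents $\alpha_j$ of the functions depending on it sum to at most $1$. Then $\mathbb E\prod_j f_j^{\alpha_j}\le\prod_j(\mathbb Ef_j)^{\alpha_j}$.

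**Fact 2.3 (Local rounding, Faour et al. [8]).** Consider a graph with identifiers of $\mathrm{poly}(L)$ bits, and a bit $x_t$ for each node $t$. Let $\mathsf u(x)$ and $\mathsf c(x)$ be sums of nonnegative, locally known terms, each depending on one node or on two adjacent nodes. Suppose that $\mathbb E\mathsf c\le\mathbb E\mathsf u/2$ when the bits are independently $1$ with probability $\lambda\le1/2$. Then a deterministic LOCAL algorithm finds $x$ with $\mathsf u(x)-\mathsf c(x)\ge\mathbb E[\mathsf u-\mathsf c]/2$ in $O(\log^2(1/\lambda)+\log(1/\lambda)\log^*N)$ rounds.

The next lemma is a form of the Erdős–Tetali inequality [7].

**Lemma 2.4.** Consider finitely many events $E_i$, some pairs of which are called *separate*, and numbers $\mu_i\ge0$ of sum $\mu$. Suppose that any pairwise separate events occur together with probability at most the product of their $\mu_i$. Let $\nu$ be the largest number of pairwise separate events that occur. Then $\mathbb Ee^{x\nu}\le\exp((e^x-1)\mu)$ for all $x\ge0$.

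*Proof.* We have $e^{x\nu}=\sum_j\binom\nu j(e^x-1)^j$ and $\mathbb E\binom\nu j\le\mu^j/j!$. ∎

We apply local rounding only through the following lemma.

**Lemma 2.5.** Consider *elements* $t$ with costs $c(t)\ge0$, and *demands* $I$ with weights $b(I)\ge0$. Each demand is a set of exactly $g\ge2$ elements. Suppose that the total cost is at most $\alpha W$ and the total weight is at most $\beta W$, where $g$ and $\alpha,\beta>0$ are known.

For every integer $J\ge1$, one can deterministically select elements of total cost at most $192J\alpha W/g$ such that the demands containing no selected element weigh at most $2^{-J}\beta W$. This takes $O(J\log g\,(\log g+\log^*N))$ rounds on the element–demand incidence graph.

*Proof.* We describe one pass. Let $b\le\beta W$ be the total demand weight, and put
$$\kappa=\frac{g\beta}{16\alpha},\qquad z=\frac{\kappa}{2g}\sum_tc(t)\le\frac{\beta W}{32}.$$
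Apply Fact 2.3 with $\lambda=1/(2g)$ and
$$\mathsf u=\sum_Ib(I)\sum_{t\in I}x_t+\sum_t\frac{\kappa c(t)}g,\qquad \mathsf c=\sum_Ib(I)\sum_{\{t,t'\}\subseteq I}x_tx_{t'}+\kappa\sum_tc(t)x_t .$$
Its hypothesis holds, because $\mathbb E\mathsf u=b/2+2z$ and $\mathbb E\mathsf c\le b/8+z$.

Let $X$ be the selected set and $b'$ the weight of the demands it hits. Since $j-\binom j2\le\min\{j,1\}$ for integers $j\ge0$, we get
$$b'+2z-\kappa c(X)\ge 3b/16 .$$
Thus $b-b'\le\frac78\beta W$ and $c(X)\le2\beta W/\kappa=32\alpha W/g$.

Perform $6J$ passes. After each pass, discard the demands that were hit and multiply $\beta$ by $7/8$. The claim follows from $(7/8)^6<1/2$. ∎

## 3 A Deterministic Distributed Graph Decomposition

Fix an accuracy $\delta\in[N^{-2},1/8]$ that is a power of two, and define
$$s=\lceil L^{1/3}\rceil,\qquad \ell=\lceil\log(L/\delta)\rceil,\qquad \gamma=\delta/L^2,\qquad \tau=2L/\delta^2,$$
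$$R=10L/\delta,\qquad D=\lceil2R\sqrt{s\ell}\,\rceil,\qquad Q_-=2^{s\ell},\qquad Q_+=2^{s^2\ell}.$$
In this section $\tilde O$ hides powers of $\ell$. As $N$ is large, we have $s^3\le2L$ and $Q_-\ge(L/\delta)^{100}\ge\gamma^{-50}$. We use these bounds without comment.

### 3.1 Candidate Clusters from Random Walks

We first define a fractional cover of $G$ by sets of small diameter and small total boundary. Let $\bar P=\frac1\tau\sum_{t=0}^{\tau-1}P^t$.

**Lemma 3.1.** $\sum_{uv\in E}w_{uv}\|\bar P(u,\cdot)-\bar P(v,\cdot)\|_1\le\delta W$.

*Proof.* Let $p_u^t=P^t(u,\cdot)$, so that $p_u^{t+1}=\sum_vP(u,v)p_v^t$. With entropy measured in nats, Pinsker's inequality gives
$$\mathrm{Ent}(p_u^{t+1})-\sum_vP(u,v)\mathrm{Ent}(p_v^t)=\sum_vP(u,v)\,\mathrm{KL}(p_v^t\|p_u^{t+1})\ge\frac12\sum_vP(u,v)\|p_v^t-p_u^{t+1}\|_1^2 .$$
Multiply by $w(u)$ and sum over $u$ and $t<\tau$. Since $w$ is stationary, the left side telescopes to at most $W\ln n$. By Cauchy–Schwarz,
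$$\frac1\tau\sum_{t<\tau}\sum_{u,v}w(u)P(u,v)\|p_v^t-p_u^{t+1}\|_1\le W\sqrt{2\ln n/\tau}\le\delta W .$$
By $P(u,u)=1/2$ and the triangle inequality, the sum over $u,v$ is at least $\sum_{uv\in E}w_{uv}\|p_u^t-p_v^t\|_1$. Convexity of the norm completes the proof. ∎

Consider a walk from $u$ whose length is uniform in $\{0,\dots,\tau-1\}$. Let $K(u,v)$ be the probability that it ends at $v$ and visits no two vertices at distance more than $R$. Then $K\le\bar P$. By Fact 2.1, each row of $K$ sums to at least $1-\tau^2N^2e^{-25L}\ge1-\delta$.

Put $q(u,v)=K(u,v)/w(v)\in[0,1]$. This function is symmetric by reversibility, and it can be computed in $O(R)$ rounds.

For each of the $2L+1$ *scales* $M\in\{1,2,4,\dots,N^2\}$, let
$$\Gamma_M(v)=\{x:q(v,x)\ge1/M\}.$$
The relation $x\in\Gamma_M(v)$ is symmetric, and
$$\Gamma_M(v)\subseteq B(v,R),\qquad w(\Gamma_M(v))\le M,\qquad \frac{w(x)}M\le\bar P(v,x)\ \text{ for }x\in\Gamma_M(v).\tag{1}$$
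The *candidate* $Y_M(x)$ is a set of least boundary among the sets $\{v:q(v,x)\ge\theta\}$ with $\theta\in[\frac1{2M},\frac1M]$. It satisfies $\Gamma_M(x)\subseteq Y_M(x)\subseteq B(x,R)$ and $\partial Y_M(x)\le w(Y_M(x))\le2M$.

**Lemma 3.2.** Every vertex $v$ satisfies $\sum_Mw(\Gamma_M(v))/M\ge1/3$. Moreover,
$$\sum_M\sum_xw(x)\,\partial Y_M(x)/M\le4\delta W.$$

*Proof.* If $q(v,x)\ge N^{-2}$, then some scale has $q(v,x)/2\le1/M\le q(v,x)$. The remaining vertices $x$ contribute at most $1/N$ to $\sum_xw(x)q(v,x)$. So the first sum is at least $(1-\delta-1/N)/2\ge1/3$.

Integrating the boundary over $\theta$ gives
$$\sum_M\frac{\partial Y_M(x)}{2M}\le\sum_{uv\in E}w_{uv}|q(u,x)-q(v,x)|.$$
Multiply by $w(x)$ and sum over $x$. The right side becomes $\sum_{uv\in E}w_{uv}\|K(u,\cdot)-K(v,\cdot)\|_1$. This is at most $2\delta W$, by Lemma 3.1 and the bound on the row sums of $K$. ∎

### 3.2 Fixing Random Choices with Few Leaders

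A *grouping* $(A,S)$ consists of sets $A,S\subseteq V$ and a *leader* $\sigma(v)\in S\cap B(v,2R)$ for each $v\in A$. Each vertex knows whether it is in $A$ and in $S$, and knows its leader if it has one.

Consider an experiment in which each $v\in A$ draws an independent uniform value $\xi_v$ from a common finite set $\Omega$. An *$r$-local cost* is a family of random variables $F(U)\ge0$, for $U\subseteq V$, together with an additive *budget* $a(U)=\sum_{v\in U}a(v)$, such that:

1. $F(U\cup U')\le F(U)+F(U')$ for disjoint $U,U'$.
2. $F(U)$ is a function of the values $\xi_v$ with $v\in A\cap B(U,r)$. This function and $a(U)$ are determined, by a fixed rule, from the $O(r)$-neighborhood of $U$.
3. $\mathbb Ee^{F(U)}\le e^{a(U)}$.

**Lemma 3.3.** Let $(A,S)$ be a grouping produced by a deterministic algorithm, and let $r\ge R$ and $Q\ge2$. Given at most five $r$-local costs, one can fix the values $\xi_v$ deterministically in $O(r(1+L/\log Q))$ rounds so that each cost satisfies
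$$F(V)\le a(V)+10LQ|S|.$$

*Proof.* Each leader $c$ will choose a *seed* $X_c\in\Omega^N$, and $v$ will use $\xi_v=X_{\sigma(v)}(id(v))$. Independent uniform seeds reproduce the experiment.

*Bad events.* Let $\mathrm{Rel}(v)=\sigma(A\cap B(v,r))\subseteq B(v,3r)$. For $\emptyset\ne C'\subseteq C\subseteq S$, put
$$U(C',C)=\{v:\mathrm{Rel}(v)\subseteq C,\ \mathrm{Rel}(v)\cap C'\ne\emptyset\}.$$
The *bad event* $(F,C',C)$ is that $F(U)>a(U)+10L|C|$ for $U=U(C',C)$. It depends only on the seeds of $C$. By Markov's inequality, its probability is at most $N^{-10|C|}$.

A vertex $z$ *watches* this event if $C\subseteq B(z,6r(1+L/\log Q))$. Within the stated time, $z$ can learn the descriptions of all the events it watches.

*Avoiding the watched events.* Following [3], give each possible identifier a table of $N^4$ independent uniform seeds. A *violation* for $z$ is an event $(F,C',C)$ watched by $z$, together with one table entry for each $c\in C$, such that these entries make the event occur. For a fixed input graph and a fixed $z$, the expected number of violations is at most
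$$\sum_{j\ge1}5(2N)^jN^{4j}N^{-10j}\le1/2.$$
Potential violations with disjoint sets of entries are independent. By Lemma 2.4, the probability that $z$ has $N^3$ entry-disjoint violations is at most $e^{1-N^3}\le2^{-N^3}$.

The grouping and the costs are determined by the input graph, and there are fewer than $2^{N^3}$ pairs of an input graph and a vertex. Hence there are tables for which, on every input, no vertex has $N^3$ entry-disjoint violations. All vertices compute the lexicographically first such tables by exhaustive search, without communication.

Each $z$ now takes a maximal family of entry-disjoint violations, forbids their entries, and informs the leaders concerned. It forbids fewer than $N^3$ entries of each table. Every leader therefore has an entry that no vertex forbids, and uses it as its seed. By maximality, no watched event occurs.

*The global bound.* Join two leaders if their distance is at most $6r$, so that each $\mathrm{Rel}(v)$ is a clique. Pick a remaining leader $z$, and let $C_i$ be the ball of radius $i$ around $z$ in the remaining part of this graph. Take the least $i$ with $|C_{i+1}|\le Q|C_i|$, which is at most $L/\log Q$. Record $(C',C)=(C_i,C_{i+1})$, delete $C'$, and repeat.

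The events of every recorded pair are watched, and $\sum|C|\le Q|S|$. A vertex $v$ with $\mathrm{Rel}(v)\neq\emptyset$ lies in exactly one recorded set $U(C',C)$, namely the first for which $C'$ meets $\mathrm{Rel}(v)$. On the set $U_0$ of all other vertices, $F(U_0)$ is constant, and so it is at most $a(U_0)$. Subadditivity gives the claim. ∎

### 3.3 Reducing the Number of Leaders

Fix a scale $M$ and write $\Gamma=\Gamma_M$. We seek a grouping with not many more than $W/M$ leaders that nearly preserves the quantity
$$\pi(A)=\sum_{v\in A}w(v)\,w(\Gamma(v)\cap A).$$
For $A'\subseteq A$, symmetry gives
$$\pi(A)-\pi(A')\le2\sum_{v\in A\setminus A'}w(v)\,w(\Gamma(v)\cap A).\tag{2}$$

To *sample $A$ at rate $\rho$*, give each $v\in A$ a set of $\lceil\rho\rceil w(v)$ slots. Turn each slot independently into a *token*, located at $v$, with probability $\rho/\lceil\rho\rceil$. A vertex $v\in V$ is *rich* for $A$ if $w(\Gamma(v)\cap A)\ge\gamma M$. It is *starved* if it is rich and $\Gamma(v)$ contains fewer than $\rho\,w(\Gamma(v)\cap A)/2$ tokens.

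**Lemma 3.4.** The function $F(U)=\frac{\gamma\rho}8\,w(\{v\in U:v\text{ is starved}\})$ is an $R$-local cost with budget $w(U)/M$.

*Proof.* Only the third condition needs an argument. For a rich $v\in U$, let $f_v=e^{\gamma\rho M/8}$ if $v$ is starved, and $f_v=1$ otherwise. The Chernoff bound gives $\mathbb Ef_v\le2$.

Now $e^{F(U)}=\prod_vf_v^{w(v)/M}$. A slot at $x$ affects only the factors with $v\in\Gamma(x)$, whose exponents sum to at most $1$ by (1). Fact 2.2 gives $\mathbb Ee^{F(U)}\le2^{w(U)/M}$. ∎

One phase of the reduction receives a grouping $(A,S)$ and powers of two $\Lambda,Q$ with
$$|S|\le\Lambda W/M,\qquad Q_-\le Q\le Q_+,\qquad Q^{13}\le\Lambda\le N^2.\tag{3}$$
It uses the parameters
$$\rho=Q^5\Lambda/M,\qquad k=Q^{13},\qquad h=2k/\gamma\le Q^{14}.$$
In the analysis we write $T=\rho W$. The phase simulates the following experiment.

- Sample $A$ at rate $\rho$, and call the tokens *servers*. Let $A_1$ consist of the vertices of $A$ that are rich for $A$ and not starved in this sample.
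- Sample $A_1$ at rate $\rho$ on fresh slots, and call these tokens *clients*. Let $A_2$ consist of the vertices of $A_1$ that are rich for $A_1$ and not starved in this second sample.
- Each client, located at $v$ say, independently links to a uniformly random set of $k$ servers in $\Gamma(v)$. At least $\gamma\rho M/2\ge k$ servers are available.

The value $\xi_v$ holds the coins of the slots of $v$. For each client slot it also holds a uniform ordering of all possible server names, and the client takes the first $k$ available servers in this ordering. Given the tokens, any $j$ specified links are all present with probability at most
$$\bigl(h/(\rho M)\bigr)^j.\tag{4}$$

Let $H$ be the bipartite graph of links. The distance between two tokens always means the distance in $G$ between their locations. A *long path* is a simple path $t_0,\dots,t_j$ in $H$, with $j\le s$, in which $t_j$ is at distance more than $D$ from $t_0$ and no earlier token is.

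> **Algorithm 1: Leader Reduction**
> 1. Fix an outcome of the experiment (Lemma 3.5).
> 2. Delete every server with more than $kQ$ clients.
> 3. For $i=15s-1$ down to $0$, simultaneously delete all tokens that lie on at least $Q^i$ remaining long paths.
> 4. In the remaining graph, select a few servers that are adjacent to most clients (Lemma 3.7).
> 5. Make the locations of the selected servers the new leaders.

**Lemma 3.5.** In $O(D(1+L/\log Q))$ rounds, one can deterministically fix an outcome with the following properties.

(a) There are at most $5T$ tokens.

(b) In each of the two samples, the starved vertices weigh at most $\gamma W$.

(c) There exists a set $Z$ of at most $16T/Q^3$ clients such that every server has fewer than $8h$ clients outside $Z$.

(d) Every family of token-disjoint long paths has at most $2T/Q^3$ members.

*Proof.* We apply Lemma 3.3 to five costs. Each depends only on the random values within distance $D+2R\le3D$ of $U$, and each is clearly subadditive. The additive error is $10LQ|S|\le10LT/Q^4\le T/Q^3$.

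(a) The number of tokens in $U$ is a cost with budget $4\rho w(U)$, since $2(e-1)\le4$.

(b) Use the cost of Lemma 3.4 for each sample. For the clients, its moment bound holds conditionally on the servers, and hence unconditionally. Since $W/M\le T/Q^3$, the starved weight is at most $16W/(\gamma Q^3)\le\gamma W$.

(c) A *star* is a server together with $8h$ of its clients. Let $F(U)$ be $h$ times the largest number of stars that have their servers in $U$ and have pairwise disjoint client sets.

Condition on the servers. Different client slots then act independently. By (1) and (4), each server has at most $h$ clients in expectation. Its expected number of stars is therefore at most $h^{8h}/(8h)!\le e^{-8h}$. There are at most $\lceil\rho\rceil w(U)\le N^2\rho w(U)$ servers in $U$, so Lemma 2.4 gives
$$\mathbb Ee^{F(U)}\le\exp\bigl(e^{-7h}N^2\rho w(U)\bigr)\le\exp\bigl(\rho w(U)/Q^3\bigr).$$
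The fixed outcome thus has $F(V)\le2T/Q^3$. Take $Z$ to be the set of clients in a maximum family of such stars.

(d) Let $F(U)$ be the largest number of token-disjoint long paths that start in $U$. By (4), a given sequence of $j+1$ distinct slots forms a path with probability at most
$$(\rho/\lceil\rho\rceil)^{j+1}\bigl(h/(\rho M)\bigr)^j.$$
For slot-disjoint sequences, the joint probability is at most the product of these bounds.

Fix the locations $v_0,\dots,v_j$, where $v_i\in\Gamma(v_{i-1})$. Summing the bound over the slots and the two possible types of the first token, and using (1), gives
$$2\rho w(v_0)\,h^j\prod_{i=1}^j\frac{w(v_i)}M\le2\rho w(v_0)\,h^j\prod_{i=1}^j\bar P(v_{i-1},v_i).$$
The kernel $\bar P^j$ is a mixture of walks of length at most $s\tau$. By Fact 2.1, the bounds for all potential long paths starting in $U$ sum to
$$\mu\le2s\,\rho w(U)\,h^sN^2e^{-D^2/(2s\tau)}\le\frac{\rho w(U)}{2Q^3}.$$
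The last step uses $h^s\le2^{14s^3\ell}\le2^{28L\ell}$ and $D^2/(2s\tau)\ge100L\ell$. By Lemma 2.4, $F$ has budget $\rho w(U)/Q^3$, and (d) follows. ∎

Call a client *alive* if it survives Steps 2 and 3 together with at least $k/2$ of its servers.

**Lemma 3.6.** Steps 2 and 3 take $O(sD)$ rounds, and all but at most $\gamma^2T$ clients are alive afterwards. Any $x$-round LOCAL algorithm on the remaining graph can be simulated in $O((1+x/s)D)$ rounds of $G$.

*Proof.* There are at most $5kT$ links, so Step 2 deletes at most $5T/Q$ servers. All degrees are then at most $Q^{14}$. Hence each token lies on at most $(s+1)^2Q^{14s}<Q^{15s}$ long paths.

By Lemma 3.5(d), some set of at most $2(s+1)T/Q^3$ tokens meets all long paths. At the start of iteration $i$, every token lies on fewer than $Q^{i+1}$ remaining long paths. So at most $2(s+1)TQ^{i+1}/Q^3$ such paths remain, and the iteration deletes at most $2(s+1)^2T/Q^2$ tokens. Step 3 therefore deletes at most $T/Q$ tokens in total. Each iteration takes $O(D)$ rounds, since a long path stays within distance $D+R$ of its start.

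A client that is not alive was deleted, or lies in $Z$, or lies outside $Z$ and lost more than $k/2$ servers. By Lemma 3.5(c), the number of such clients is at most
$$\frac{6T}Q+\frac{16T}{Q^3}+\frac{6T}Q\cdot\frac{8h}{k/2}\le\gamma^2T.$$

After iteration $0$, no long path remains. Suppose a remaining simple path of at most $s$ links had endpoints at distance more than $D$. Then one of its prefixes would be a long path, which is impossible. Hence the $x$-hop neighborhood of a token lies within distance $\lceil x/s\rceil D$ of it. The token can gather this neighborhood through $G$ and compute its output. ∎

**Lemma 3.7.** Under (3), Algorithm 1 takes $\tilde O((s+L/\log Q)D)$ rounds and produces a grouping $(A',S')$ with
$$A'\subseteq A,\qquad |S'|\le\frac\Lambda Q\cdot\frac WM,\qquad \pi(A)-\pi(A')\le16\gamma MW.$$

*Proof.* We first specify Step 4. Let $J=6\ell$, and let $g=O(\ell^2)$ be the least power of two with $192J/g\le(2g)^{-1/2}$. We maintain the following invariant. After $i$ thinning steps, at most $5T(2g)^{-i/2}$ servers are selected, and each alive client has a list of
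$$k_i=\frac{k}{2(2g)^i}$$
selected neighbors. Initially all remaining servers are selected.

In one step, each alive client splits its list into demands of size $g$ and weight $g/k_i$. The total weight is at most $5T$. Give each selected server cost $1$, and apply Lemma 2.5 with $\alpha=5\rho(2g)^{-i/2}$ and $\beta=5\rho$. The new selection has the required size.

A client with at least half of its demands hit obtains a list of size $k_{i+1}$. The other clients cease to be alive, and there are at most $10\cdot2^{-J}T$ of them.

Stop at the first $i$ with $(2g)^{i/2}\ge5Q^6$. Then $(2g)^i\le50gQ^{12}\le k/2$. All list sizes are therefore positive integer powers of two, except possibly a final size of $1$, and all the splits were possible. At most $T/Q^6=\Lambda W/(QM)$ servers are selected at the end.

There are at most $\log k\le2L$ steps, so they lose at most $20L\,2^{-J}T\le\gamma^2T$ clients. Together they form an $\tilde O(\log Q)=\tilde O(s^2)$-round algorithm on the graph left by Step 3. By Lemma 3.6, this algorithm is simulated in $\tilde O(sD)$ rounds of $G$. Adding the costs of Steps 1–3 gives the time bound.

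Let $S'$ be the set of locations of the selected servers. Let $A'$ consist of the vertices $v\in A_2$ for which $\Gamma(v)$ contains a client that is still alive. Such a vertex takes as its leader the location of a server on that client's list. This leader is within distance $2R$.

Each $v\in A_2\setminus A'$ has at least $\gamma\rho M/2$ clients in $\Gamma(v)$, none of them alive. At most $2\gamma^2T$ clients are not alive. By (1), each is counted by vertices of total weight at most $M$. Hence $w(A_2\setminus A')\le4\gamma W$, and (2) gives $\pi(A_2)-\pi(A')\le8\gamma MW$.

Finally, every vertex of $A\setminus A_1$ is starved or not rich. So (2) and Lemma 3.5(b) give $\pi(A)-\pi(A_1)\le4\gamma MW$. The same bound holds for $\pi(A_1)-\pi(A_2)$. ∎

**Corollary 3.8.** For each scale $M$, one can deterministically compute in $\tilde O(s^2D)$ rounds a grouping $(A_M,S_M)$ with
$$|S_M|\le Q_-^{13}\,W/M,\qquad \sum_vw(v)\,w(\Gamma_M(v)\setminus A_M)\le32L\gamma MW.$$

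*Proof.* Start with $A=S=V$, with every vertex its own leader, and with $\Lambda=M$. While $\Lambda\ge Q_-^{13}$, run Algorithm 1 with the largest power of two $Q\le\min\{Q_+,\Lambda^{1/13}\}$, and divide $\Lambda$ by $Q$.

There are at most $2L$ phases. The sum in the statement is at most $\pi(V)-\pi(A_M)$, so both bounds follow from Lemma 3.7.

At most $2L/\log Q_+\le2s$ phases use $Q=Q_+$, and each takes $\tilde O(sD)$ rounds. Every other phase has $Q\ge\Lambda^{1/14}$, and so multiplies $\log\Lambda$ by at most $13/14$. There are $O(\log L)$ such phases. Each takes $\tilde O(s^2D)$ rounds, because $Q\ge Q_-$. ∎

### 3.4 The Decomposition

With this few leaders, we can sample the candidates sparsely enough to round the cover directly. Put $m=Q_-^{15}$.

> **Algorithm 2: Deterministic Decomposition**
> 1. For all scales $M$ in parallel, compute the candidates and the grouping $(A_M,S_M)$.
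> 2. Using Lemma 3.3, fix a sample of each $A_M$ at rate $m/M$. A token at $x$ represents $Y_M(x)$ and costs $\partial Y_M(x)$.
> 3. Using Lemma 2.5, select cheap tokens whose sets cover most of the weight.
> 4. Each vertex joins the selected token of smallest name whose set contains it. Uncovered vertices become singletons.
> 5. Gather each cluster at one vertex and refine it by sequential ball growing.

**Theorem 3.9.** Let $G$ have polynomially bounded positive integer edge weights, and let $\epsilon\in(0,1)$. Deterministic Decomposition takes $\tilde O(\log^{11/6}n/\epsilon)$ rounds in the LOCAL model. It partitions $V$ into clusters that induce subgraphs of diameter $O(\log n/\epsilon)$, and the edges between clusters weigh at most $\epsilon\,w(E)$.

*Proof.* We may assume $\epsilon\ge1/N$, since for $\epsilon=1/N$ the guarantee already forces the cut weight to be zero. We choose $\delta$ below.

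*Step 2.* At scale $M$, let $\rho=m/M$ and apply Lemma 3.3 with $r=R$ and $Q=Q_-$. The additive error is at most $10L\rho W/Q_-$. We use two costs.

The first is the cost of Lemma 3.4. It ensures that the starved vertices weigh at most $88LW/(\gamma Q_-)\le\gamma W$.

The second is the total cost of the tokens in $U$, divided by $2M$. This is a sum of independent terms in $[0,1]$, so it has budget $\rho\sum_{x\in U}w(x)\partial Y_M(x)/M$. By Lemma 3.2, the tokens of all scales together cost at most
$$m\sum_M\Bigl(2\sum_x\frac{w(x)\,\partial Y_M(x)}M+\frac{20LW}{Q_-}\Bigr)\le9\delta mW.$$

*Step 3.* Call $v$ *good* if it is starved at no scale and $\sum_Mw(\Gamma_M(v)\setminus A_M)/M\le1/24$. By Corollary 3.8 and Markov's inequality, the vertices that are not good weigh $O(L^2\gamma W)=O(\delta W)$.

A token of scale $M$ located in $\Gamma_M(v)$ represents a set containing $v$. For a good vertex $v$, Lemma 3.2 shows that the number of such tokens is at least
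$$\frac m2\sum_M\Bigl(\frac{w(\Gamma_M(v)\cap A_M)}M-\gamma\Bigr)\ge\frac m2\Bigl(\frac13-\frac1{24}-\frac1{24}\Bigr)=\frac m8 .$$
Each good vertex forms a demand of weight $w(v)$ from $m/8$ of these tokens. Apply Lemma 2.5 with $g=m/8$, $\alpha=9\delta m$, $\beta=1$ and $J=\log(1/\delta)$. The selected sets have total boundary $O(\delta\log(1/\delta)W)$, and the uncovered vertices weigh $O(\delta W)$.

*Step 4.* Consider an edge between two clusters that has a covered endpoint. The first selected set containing either endpoint contains exactly one of them, so the edge lies on the boundary of that set. The cut weight is therefore $O(\delta\log(1/\delta)W)$. A suitable $\delta=\Theta(\epsilon/\log(2/\epsilon))$, which is at least $N^{-2}$, makes this at most $\epsilon w(E)/2$.

*Step 5.* Each cluster lies in a ball of radius $R$, so it can be gathered in $O(R)$ rounds. In the subgraph it induces, grow a ball until the edges leaving the ball weigh at most $\epsilon/2$ times the edges inside it. Remove the ball and repeat.

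After the first hop, each unsuccessful hop multiplies the inside weight by more than $1+\epsilon/2$. The radii are thus $O(L/\epsilon)$. The additional cut weight is at most $\epsilon w(E)/2$.

*Running time.* Step 1 takes $\tilde O(s^2D)$ rounds. Step 2 takes $O(s^2R)$ rounds. Step 3 takes $\tilde O(s^2R)$ rounds, since $\log m=\tilde O(s)$ and a round on the incidence graph costs $O(R)$ rounds of $G$. The total is
$$\tilde O(s^2D)=\tilde O(s^{5/2}R)=\tilde O(\log^{11/6}n/\epsilon).\qquad∎$$

## 4 A Deterministic $(1-\epsilon)$-Approximation Algorithm for General Graphs

We now use Theorem 3.9 in place of the randomized decomposition in the scheme of [5]. For Max-Dicut, communication and decomposition take place in the underlying undirected graph, with the weights of opposite arcs added together.

> **Algorithm 3: Deterministic Max-Cut and Max-Dicut**
> 1. Run Deterministic Decomposition with parameter $\epsilon/4$.
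> 2. In each cluster, gather the induced instance at one vertex, solve it optimally, and tell every vertex its side.

**Theorem 4.1.** For every $\epsilon\in(0,1)$ and every graph with polynomially bounded positive integer edge weights, Algorithm 3 deterministically computes a $(1-\epsilon)$-approximation for Max-Cut in $\tilde O(\log^{11/6}n/\epsilon)$ rounds of the LOCAL model. The same holds for Max-Dicut.

*Proof.* Restrict an optimal solution, of value $\mathit{OPT}$, to the clusters. Only edges between clusters are lost, so the optima of the clusters sum to at least $\mathit{OPT}-\epsilon w(E)/4$. The output has at least this value.

A uniformly random assignment shows that $\mathit{OPT}\ge w(E)/4$ for both problems. Hence the output has value at least $(1-\epsilon)\mathit{OPT}$. Step 2 takes $O(\log n/\epsilon)$ rounds, so the time bound is that of Theorem 3.9. ∎

It remains open whether a deterministic algorithm can match the $\Omega(\log n/\epsilon)$ lower bound of [6].
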